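# Sharp dimension thresholds for the variance-gamma approximation in linear regression with non-Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian predictors and errors, the vector $\mathbb X'Y$ has an exact variance-gamma law, from which Jokubaitis and Leipus derived the asymptotic normality of $\|\mathbb X'Y\|_2^2$. We determine how far this law survives when the predictors are invertible linear images of i.i.d. bounded innovations with nonzero excess kurtosis, the errors are Gaussian, and the signal-to-noise ratio is bounded. We find the order of the total variation error for all sample sizes $n$, dimensions $p\ge4$ and coefficients $\beta$. For $\beta=0$ it is $\min(1,\sqrt p/n)$, except for an explicit class of zero-dimensional innovation laws that contains all discrete ones. For that class the error jumps from order $n^{-1/2}$ at $p=n$ to $1$ at $p=n+1$. Uniformly over all convex sets, and hence for all norms of $\mathbb X'Y$, the approximation at $\beta=0$ holds if and only if $\log p=o(\sqrt n)$. We also compute the critical dimensions for KMS covariance and hyperbolically decaying coefficients.

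*MSC:* 60F05, 62E17, 62J05

*Keywords:* linear regression, variance-gamma distribution, total variation, convex sets, approximate sparsity

## 1. Introduction

We work with the regression model
$$Y=\mathbb X\beta+\varepsilon,\qquad Y=(y_1,\dots,y_n)',\quad \mathbb X=(X_1,\dots,X_n)'\in\mathbb R^{n\times p},$$
where $p\geq 4$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\mathbb X$. The predictors have the form
$$X_i=L(\xi_{i1},\dots,\xi_{ip})'.$$
Here $L$ is any invertible matrix, and the innovations $\xi_{ij}$ are i.i.d. with a fixed law $\mu$ of mean $0$ and variance $1$, supported in $[-M,M]$. For example, the recursion
$$X_{i1}=\xi_{i1},\qquad X_{ij}=\rho X_{i,j-1}+\sqrt{1-\rho^2}\,\xi_{ij},\qquad|\rho|<1,\tag{1.1}$$
gives the Kac–Murdock–Szegő (KMS) covariance $\Sigma=LL'=(\rho^{|j-k|})$. We scale the outcome so that $\beta'\Sigma\beta+\sigma^2=1$, and assume that $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$.

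If the innovations are standard normal instead, then $\mathbb X'Y$ has the variance-gamma law $Q$ of
$$W\Sigma\beta+\sqrt W\,U,\qquad W\sim\chi_n^2,\quad U\sim\mathcal N(0,\Sigma-\Sigma\beta\beta'\Sigma),\tag{1.2}$$
with $W$ and $U$ independent. Jokubaitis and Leipus (2022, Proposition 3.1) base their central limit theorem for $\|\mathbb X'Y\|_2^2$ on this identity. They treat KMS covariance, square summable coefficients and $p/n\to c$, with emphasis on $p>n$, and they propose the same route for other norms and for tests.

We ask how far that route can go without Gaussian predictors. Let $P$ be the true law of $\mathbb X'Y$. We give lower bounds on the distance from $P$ to $Q$, and upper bounds showing that they are sharp. Three critical dimensions appear already at $\beta=0$: $p=n$, $p\asymp n^2$ and $\log p\asymp\sqrt n$.

Gaunt (2014) developed variance-gamma approximation for scalar bilinear statistics. For sums of general independent vectors, normal approximation over convex sets is known when $p^{7/2}=o(n)$ (Bentkus, 2003) and, up to logarithms, when $p^{5/2}=o(n)$ (Fang and Koike, 2024). Exponentially large dimensions have been reached for restricted classes such as rectangles (Chernozhukov, Chetverikov and Kato, 2017). The regression structure and the mixing variable $W$ allow us to treat all convex sets in such dimensions.

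The closest ideas are the following. Klartag and Sodin (2012) showed that random weights improve the Berry–Esseen rate to $1/n$, even for lattice summands. Bobkov, Chistyakov and Götze (2014) proved entropic Berry–Esseen bounds, and Bubeck and Ganguly (2018) combined an entropic central limit theorem with the chain rule to study Wishart matrices. When $\beta=0$ and $L=I_p$, the coordinates of $\mathbb X'Y$ are independent given $Y$, and one-dimensional theory suggests the rate $\sqrt p/n$. When $\beta\neq0$ this independence is lost, and two further obstructions appear.

Constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $\mu$ and $\sigma_0$ unless indicated, and may change between occurrences. We write $\phi,\Phi$ for the standard normal density and distribution function, $G$ for a standard normal vector in $\mathbb R^p$, and $\mathrm{KL}$ for relative entropy. The Hellinger distance, defined by $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies $H^2/2\le d_{\rm TV}\le H\le\sqrt{\mathrm{KL}}$.

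Section 2 states the theorems. Section 3 treats the law $Q$, and Section 4 contains auxiliary lemmas. The theorems are proved in Section 5 and applied to decaying coefficients in Section 6. Two technical proofs are deferred to Appendix A.

## 2. Main results

Put
$$b=L'\beta,\qquad k_3=\mathbb E\xi_{11}^3,\qquad k_4=\mathbb E\xi_{11}^4-3,\qquad \gamma=k_3\,\mathbb Ey_1^3=k_3^2\sum_{j=1}^pb_j^3,$$
so that $\|b\|_2^2=1-\sigma^2$. Define
$$\Delta=\frac{\sqrt p}{n}+\|b\|_4^2+|\gamma|\sqrt{\frac pn}.\tag{2.1}$$
Call $\mu$ *thin* if, for every $m$, the measure $\mu^{\otimes m}$ is concentrated on a Borel set of Hausdorff dimension zero. Every discrete law is thin. Laws with an absolutely continuous component are not thin, and neither is the standardized Cantor law.

**Theorem 2.1.** *Assume the model of Section 1.*

(i) *If $p\le n$, or if $\mu$ is not thin, then $d_{\rm TV}(P,Q)\le H(P,Q)\le C\Delta$.*

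(ii) *If $p>n$ and $\mu$ is thin, then $d_{\rm TV}(P,Q)=1$.*

(iii) *If $k_4\ne0$, then $d_{\rm TV}(P,Q)\ge c\min(1,\Delta)$, and $d_{\rm TV}(P,Q)\to1$ whenever $n\to\infty$ and $\Delta\to\infty$.*

The second theorem concerns weaker distances. Let $d_{\rm conv}$ be the supremum of $|P(K)-Q(K)|$ over convex Borel sets $K$. Let $d_{\rm norm}\le d_{\rm conv}$ be the supremum over unit balls of norms.

**Theorem 2.2.** *Assume the model of Section 1. Let $n\to\infty$, with $p,L,\beta$ depending on $n$.*

(i) *We have $d_{\rm conv}(P,Q)\to0$ if*
$$\|b\|_\infty+\frac{\log p}{\sqrt n}+|\gamma|\sqrt{\log p}\to0.\tag{2.2}$$

(ii) *Conversely, suppose that $k_4\neq0$ and $d_{\rm norm}(P,Q)\to0$. Then the first two terms in (2.2) tend to zero. If $p\ge n^{2+\epsilon}$ for a fixed $\epsilon>0$, so does the third.*

For the null hypothesis $\beta=0$, these theorems give the following.

**Corollary 2.1.** *Let $\beta=0$, $k_4\ne0$ and $n\to\infty$.*

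(i) *For thin $\mu$, $d_{\rm TV}(P,Q)\to0$ if and only if $p\le n$ eventually.*

(ii) *For every other $\mu$, $d_{\rm TV}(P,Q)\to0$ if and only if $p=o(n^2)$.*

(iii) *In both cases, each of $d_{\rm conv}(P,Q)$ and $d_{\rm norm}(P,Q)$ tends to zero if and only if $\log p=o(\sqrt n)$.*

All these distances are invariant under invertible linear maps. In the proofs we therefore take $L=I_p$, and write $T=\mathbb X'Y$ and $W=\|Y\|_2^2$.

## 3. Two properties of the variance-gamma law

The first property is a sequential form of (1.2). Put
$$r_{ij}=\varepsilon_i+\sum_{k\ge j}b_k\xi_{ik},\qquad v_j=\operatorname{Var}r_{ij}\in[\sigma_0^2,1],\qquad 1\le j\le p+1,$$
and, for $j\le p$,
$$m_j=\frac{b_j}{v_j}\sum_iy_ir_{ij}=\frac{b_j}{v_j}\Big(W-\sum_{k<j}b_kT_k\Big),\qquad w_j=\Big(\frac{Wv_{j+1}}{v_j}\Big)^{1/2}.$$
Then
$$T_j-m_j=(T_j-Wb_j)+\frac{b_j}{v_j}\sum_{k<j}b_k(T_k-Wb_k).$$
Hence there is an invertible triangular matrix $A$, depending only on $b$, such that
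$$T=Wb+\sqrt W\,A\big((T_j-m_j)/w_j\big)_{j\le p}.\tag{3.1}$$
For Gaussian innovations, $T_j$ is $\mathcal N(m_j,w_j^2)$ given $Y$ and the first $j-1$ columns. Thus $Q$ is the law of
$$V=W_0b+\sqrt{W_0}\,AG,\qquad W_0\sim\chi^2_n\text{ independent of }G.$$
Comparison with (1.2) gives $AA'=I_p-bb'$. In particular, $\|A\|\le1$ and $\|A^{-1}\|\le\sigma_0^{-1}$ in operator norm.

The second property is a stability estimate for convex sets that does not involve $p$.

**Proposition 3.1.** *Let $0<\epsilon<1$ and $n\ge C_\epsilon$, and let $K$ be a convex Borel set with $Q(K)\ge\epsilon$. There are a seminorm $\|\cdot\|_*$ with $\mathbb E\|G\|_*\le C_\epsilon$ and, for $0<h<1/2$, sets $K_{\pm h}$ such that*

(i) $|Q(K_{\pm h})-Q(K)|\le C_\epsilon h\sqrt n$;

(ii) *$K_{-h}+Az\subset K$ and $K+Az\subset K_h$ whenever $\|z\|_*<h\sqrt{n/2}$.*

*Proof.* Choose $w\in[n/2,2n]$ for which $K'=\{z:wb+\sqrt wAz\in K\}$ has standard Gaussian measure $a\ge\epsilon/2$. We find a centre of $K'$ by an argument of Milman and Pajor (2000). The function
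$$q(u)=\mathbb P\big((u+G)/\sqrt2\in K',\ (u-G)/\sqrt2\in K'\big)$$
is log-concave by Prékopa's theorem, and $\mathbb Eq(G)=a^2$. Put $\bar u=a^{-2}\mathbb E[Gq(G)]$. Cauchy–Schwarz gives $\|\bar u\|_2\le1/a$, and two applications of Jensen's inequality give
$$\log q(\bar u)\ge a^{-2}\mathbb E[q(G)\log q(G)]\ge\log a^2.$$

Let $\|\cdot\|_*$ be the gauge of the symmetric convex set $\{z:\bar u/\sqrt2\pm z\in K'\}$. Then $\mathbb P(\|G\|_*\le\sqrt2)\ge a^2$. Every linear functional dominated by $\|\cdot\|_*$ therefore has Euclidean norm at most $2/a^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|_*\le4/a^4$, and Chebyshev's inequality then gives $\mathbb E\|G\|_*\le C_\epsilon$.

Put $x_0=wb+\sqrt{w/2}\,A\bar u$ and $K_t=x_0+(1+t)(K-x_0)$. If $\|z\|_*<h\sqrt{n/2}$, then $Az\in h(K-x_0)$. So (ii) follows from convexity.

For (i), let $t=\pm h$ and $\tilde W=W_0/(1+t)^2$. Then $Q(K_t)$ is the probability that $K$ contains
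$$\frac{V+tx_0}{1+t}=\tilde Wb+\sqrt{\tilde W}AG+t\Big(\tilde Wb+\frac{x_0}{1+t}\Big).$$
The relative entropy of $\tilde W$ with respect to $W_0$ is $O(nh^2)$. Given $\tilde W$, the last term shifts a Gaussian law. Since $\|x_0\|_2\le C_\epsilon n$, the expected relative entropy of this shift is at most $C_\epsilon nh^2$. This proves (i). $\square$

## 4. Auxiliary lemmas

Let $\delta=n^{-6}$ and $g(u)=1-|\hat\mu(u)|^2$, where $\hat\mu$ is the characteristic function of $\mu$. Throughout this section $n$ exceeds a sufficiently large constant.

**Lemma 4.1.** *Fix $c_0,C_0>0$. Let $u_1,\dots,u_n$ be real with $\sum u_i^4\le C_0n$, and let $\zeta_i\in[-M,M]$ be independent. Suppose that the law of $\zeta_i$ dominates $c_0\mu$ for all $i$ in a set $I$, and that*
$$\sum_{i\in I}g(tu_i)\ge c_0n\min(1,t^2),\qquad|t|\le n^7.$$
*Let $Z\sim\mathcal N(0,1)$ be independent of the $\zeta_i$. Let $s^2$ be the variance of $\sum u_i\zeta_i+\delta Z$, let $S$ be the standardization of this sum, and let $f$ be the density of $S$. Put*
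$$\lambda=\mathbb ES^3,\qquad e(x)=|\lambda|(1+|x|)^3+(1+|x|)^4/n.$$
*Then, with constants depending also on $c_0,C_0$, we have $s^2\asymp n$, $\mathbb P(|S|>x)\le2e^{-cx^2}$ for $x>0$, and*
$$|f(x)/\phi(x)-1|\le Ce(x)\quad\text{whenever }e(x)\le c,\tag{4.1}$$
$$\mathrm{KL}(f\,\|\,\phi)\le C(\lambda^2+n^{-2}).\tag{4.2}$$

*Proof.* See Appendix A.1. $\square$

Let $Z_1,\dots,Z_p$ be independent standard normal variables, independent of the data. Let $\mathcal F_j$ be generated by $Y$, the first $j$ columns of $\mathbb X$, and $Z_1,\dots,Z_j$. Write $f_j$ for the density of $r_{ij}$. Given $\mathcal F_{j-1}$, the entries of column $j$ are independent, and $\xi_{ij}$ has law $\mu_j(\cdot\mid r_{ij})$, where
$$\mu_j(dx\mid r)\propto f_{j+1}(r-b_jx)\,\mu(dx).$$
Let $c_{l,j}(r)$ be the $l$th cumulant of this law, and put $k_1=0$, $k_2=1$. We drop the row index when only one row is involved.

**Lemma 4.2.** *The law $\mu_j(\cdot\mid r)$ dominates $e^{-C(1+|r|)}\mu$. Moreover,*
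$$|c_{l,j}(r)-k_l|\le C|b_j|(1+|r|),\qquad l=1,2,3,\tag{4.3}$$
$$|f_j'(r)/f_j(r)+r/v_j|\le C\|b\|_3^3(1+r^2),\tag{4.4}$$
$$|c_{1,j}(r)-b_jr/v_j|\le C\big(b_j^2+|b_j|\,\|b\|_3^3\big)(1+r^2).\tag{4.5}$$

*Proof.* Let $f$ be the density of $S+\varepsilon_1$, where $S$ is independent of $\varepsilon_1$ and $\mathbb ES^2\le1$. The variables $|r-S|^l$ and $\phi((r-S)/\sigma)$ are nonpositively correlated. Differentiating under the expectation therefore gives
$$|f'(r)|\le C(1+|r|)f(r),\qquad|f''(r)|\le C(1+r^2)f(r).\tag{4.6}$$
So the logarithm of $d\mu_j/d\mu$ is $O(|b_j|(1+|r|))$. This proves the domination claim and, by boundedness of the support, (4.3).

For $k\ge j$, let $f$ be the density of $r_j-b_k\xi_k$. Then
$$f_j(r)\,\mathbb E[\xi_k\mid r_j=r]=\mathbb E[\xi_kf(r-b_k\xi_k)],\qquad f_j'(r)=\mathbb Ef'(r-b_k\xi_k).$$
If $|b_k|(1+|r|)\le1$, Taylor's formula and (4.6) yield
$$\mathbb E[\xi_k\mid r_j=r]=-b_kf_j'(r)/f_j(r)+O\big(b_k^2(1+r^2)\big).\tag{4.7}$$
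Otherwise (4.7) follows directly from $|\xi_k|\le M$ and (4.6).

Also $\mathbb E[\varepsilon_1\mid r_j=r]=-\sigma^2f_j'(r)/f_j(r)$. Multiply (4.7) by $b_k$, sum over $k\ge j$, and add this identity. The left side becomes $r$, which proves (4.4). Inserting (4.4) into (4.7) with $k=j$ proves (4.5). $\square$

For constants $R,c_0,C_0$, let $E_j\in\mathcal F_{j-1}$ be the event on which
$$W\ge n/2,\qquad\sum_i(1+|y_i|+|r_{ij}|)^4\le C_0n,$$
$$\sum_{i:\,|r_{ij}|\le R}g(ty_i)\ge c_0n\min(1,t^2)\quad\text{for all }|t|\le n^7.$$
The $y_i$ are not Gaussian, so we must also compare $W$ with $W_0$.

**Lemma 4.3.** (i) *The constants can be chosen so that $\mathbb P(\bigcap_jE_j)\ge1-Cn^{-2}$ for every $p$.*

(ii) *We have $H(W,W_0)\le C\|b\|_4^2$.*

*Proof.* See Appendix A.2. $\square$

Define $N_j=(T_j+\delta Z_j-m_j)/w_j$. By (3.1),
$$T+\delta A\tilde Z=Wb+\sqrt W\,AN,\qquad\tilde Z_j=(v_j/v_{j+1})^{1/2}Z_j.\tag{4.8}$$
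Let $a_j$ and $\tau_j^2$ be the conditional mean and variance of $(T_j-m_j)/w_j$ given $\mathcal F_{j-1}$. Write
$$N_j=a_j+\tilde\tau_jS_j,\qquad\tilde\tau_j^2=\tau_j^2+\delta^2/w_j^2,\qquad\lambda_j=\mathbb E[S_j^3\mid\mathcal F_{j-1}].$$
Let $\Phi_j$ be the conditional distribution function of $S_j$. Then $G_j=\Phi^{-1}(\Phi_j(S_j))$ is standard normal and independent of $\mathcal F_{j-1}$.

For a nonrandom set $J\subset\{1,\dots,p\}$, define
$$N_j^J=\begin{cases}N_j&\text{on }E_j,\ j\in J,\\ a_j+\tau_jG_j&\text{on }E_j,\ j\notin J,\\ G_j&\text{off }E_j,\end{cases}\qquad V^J=Wb+\sqrt W\,AN^J.$$

**Lemma 4.4.** *On $E_j$, Lemma 4.1 applies conditionally to $S_j$, we have $\tau_j\asymp\tilde\tau_j\asymp1$, and*
$$|\lambda_j|\le Cn^{-3/2}\Big|k_3\sum_iy_i^3\Big|+C|b_j|n^{-1/2}.\tag{4.9}$$
*Furthermore,*
$$H^2(V^J,V)\le C\Big(\|b\|_4^4+\frac{\|b\|_2^2}n+\frac{|J|}{n^2}+\frac{|J|\gamma^2}n\Big).\tag{4.10}$$

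*Proof.* The $l$th conditional cumulant of $T_j$ is $\sum_iy_i^lc_{l,j}(r_{ij})$. The first assertions therefore follow from Lemma 4.2 and the definition of $E_j$.

The variable $w_ja_j$ is a sum of $n$ independent copies of $y\,(c_{1,j}(r_j)-b_jr_j/v_j)$. These are centred, because $y-r_j$ is centred and independent of $r_j$, while $\mathbb E[r_jc_{1,j}(r_j)]=b_j$. By (4.5) and $\|b\|_3^6\le\|b\|_4^4$,
$$\sum_j\mathbb E[a_j^2;E_j]\le C\|b\|_4^4.$$

Next,
$$w_j^2(\tau_j^2-1)=\sum_iy_i^2\big(c_{2,j}(r_{ij})-1+b_j^2/v_j\big).$$
Each summand has second moment $O(b_j^2)$ by (4.3). Its mean is also $O(b_j^2)$, since
$$\mathbb E[y^2(c_{2,j}(r_j)-1)]=\mathbb E[y^2(\xi_j^2-1)]-\mathbb E[y^2c_{1,j}(r_j)^2]$$
and $\mathbb E[y^2(\xi_j^2-1)]=(k_4+2)b_j^2$. Hence
$$\mathbb E[(\tau_j^2-1)^2;E_j]\le C(b_j^4+b_j^2/n).$$
From (4.9),
$$\mathbb E[\lambda_j^2;E_j]\le C(n^{-2}+\gamma^2/n+b_j^2/n).$$

For a standardized variable $S$,
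$$\mathrm{KL}(a+\tau S\,\|\,\phi)=\mathrm{KL}(S\,\|\,\phi)+\tfrac12(a^2+\tau^2-1-\log\tau^2).$$
By (4.2), the conditional relative entropy of $N_j^J$ given $\mathcal F_{j-1}$ is thus at most
$$C\mathbf 1_{E_j}\big(a_j^2+(\tau_j^2-1)^2+\mathbf 1_{\{j\in J\}}(\lambda_j^2+n^{-2})\big).$$
By the chain rule and convexity, the sum of the expectations of these terms bounds the relative entropy of $(Y,N^J)$ with respect to $(Y,G)$, where $G$ is independent of $Y$. Lemma 4.3(ii) and the triangle inequality for $H$ now give (4.10). $\square$

The last lemma removes the smoothing in (4.8). Its second case uses the Fourier proof of the Marstrand–Kaufman projection theorem; see Mattila (2015, Chapters 3–5).

**Lemma 4.5.** *Suppose that $p\le n$, or that $\mu$ is not thin and $p\le n^2$. Then, for every $h\in\mathbb R^p$,*
$$d_{\rm TV}(T,T+h)\le Cn^3\|h\|_2+Cn^{-2}.$$

*Proof.* Let $p\le n$. Given $\mathbb X$, the vector $T$ is Gaussian with covariance $\sigma^2\mathbb X'\mathbb X$. The shift therefore costs at most $\|h\|_2/(\sigma s_{\min}(\mathbb X))$, where $s_{\min}$ is the least singular value. For an $n\times n$ matrix with i.i.d. standardized subgaussian entries, Rudelson and Vershynin (2008) proved that
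$$\mathbb P(s_{\min}\le t/\sqrt n)\le Ct+e^{-cn},\qquad t\ge0.$$
Deleting columns does not decrease $s_{\min}$, so $t=n^{-5/2}$ gives the claim.

Now let $\mu$ not be thin. The points where a measure has lower local dimension zero form a set of Hausdorff dimension zero (Falconer, 1997, Chapters 2 and 10). Hence, for some $m$ and $s>0$, a normalized restriction $\nu$ of $\mu^{\otimes m}$ gives mass at most $Cr^s$ to every ball of radius $r$. Passing to a tensor power, we may assume $s>3$. The Fourier formula for the $3$-energy then gives
$$\int_{S^{m-1}}\int_0^\infty t^2|\hat\nu(t\theta)|^2\,dt\,d\theta=C\iint\|x-x'\|_2^{-3}\,d\nu(x)\,d\nu(x')<\infty.$$
So, for almost every $u\in\mathbb R^m$, the image of $\nu$ under $x\mapsto u'x$ has a compactly supported density with derivative in $L^2$. Let $\Lambda(u)<\infty$ be the $L^1$ norm of this derivative.

Fix $j$, and condition on $Y$ and all columns except the $j$th. This fixes $T_k$ for $k\ne j$, as well as $e_i=b_j\xi_{ij}+\varepsilon_i$. The $\xi_{ij}$ remain independent, with laws proportional to $\phi((e_i-b_jx)/\sigma)\mu(dx)$.

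Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ rows. Call a block $B$ good if $\max_{i\in B}|e_i|\le R'$ and $\Lambda((y_i)_{i\in B})\le R'$. The vector $(y_i)_{i\in B}$ has uniformly bounded density and second moments. For a large constant $R'$, the blocks are therefore good independently, each with probability at least $1/2$.

On a good block, the conditional law of $(\xi_{ij})_{i\in B}$ is a mixture giving weight at least $c$ to $\nu$. Except with probability $Ce^{-cn}$, some block is good and is drawn from $\nu$. In that case a shift of $T_j$ by $h_j$ costs at most $R'|h_j|$. Summing over $j$ bounds $d_{\rm TV}(T,T+h)$ by $R'\sqrt p\,\|h\|_2+Cpe^{-cn}$. $\square$

## 5. Proofs of the main results

Write $\Delta_1,\Delta_2,\Delta_3$ for the three terms in (2.1). By Cauchy–Schwarz,
$$\|b\|_2^2/n\le\Delta_1\Delta_2.\tag{5.1}$$

**Proof of Theorem 2.1.** (i) We may assume that $n$ is large and $p\le n^2$, since otherwise $\Delta\geq c$. Take $J=\{1,\dots,p\}$. By (4.8) and Lemma 4.3(i), $T+\delta A\tilde Z=V^J$ except with probability $Cn^{-2}$. Lemma 4.5 gives $d_{\rm TV}(T,T+\delta A\tilde Z)\le Cn^{-2}$. Hence $H(T,V^J)\le C/n$, and (4.10) with (5.1) proves the claim.

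(ii) The matrix $\mathbb X$ lies almost surely in a set $E$ of Hausdorff dimension zero. The vector $T$ is a polynomial function of $(\mathbb X,\varepsilon)\in E\times\mathbb R^n$, and this product has dimension $n<p$. Thus $P$ is singular with respect to Lebesgue measure, whereas $Q$ has a density.

(iii) For a polynomial $F$ in $T$, put
$$\operatorname{sep}(F)=\frac{|\mathbb E_PF-\mathbb E_QF|}{\max(\operatorname{Var}_PF,\operatorname{Var}_QF)^{1/2}}.$$
We construct one polynomial for each term of $\Delta$. All moment calculations below also hold under $Q$, with $k_3=k_4=0$.

*Step 1: a quadratic statistic.* The vector $\bar T=(T-nb)/\sqrt n$ is centred, with covariance
$$I_p+bb'+k_4\operatorname{diag}(b_j^2).\tag{5.2}$$
Also $\operatorname{Cov}(\bar T_j^2,\bar T_k^2)=2\operatorname{Cov}(\bar T_j,\bar T_k)^2+O(1/n)$. For $F_2=\sum b_j^2\bar T_j^2$, the two means differ by $|k_4|\Delta_2^2$. By (5.1), both variances are at most $C(\Delta_2^2+\|b\|_2^4/n)\le C\Delta^2$. Hence
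$$\operatorname{sep}(F_2)\ge c\Delta_2^2/\Delta.\tag{5.3}$$

*Step 2: harmonic statistics.* Form $\lfloor p/4\rfloor$ disjoint pairs from the indices with smallest $|b_j|$. If $B$ is the largest $|b_j|$ used, then
$$B^2\le2/p,\qquad B^2\le C\Delta_2/\sqrt p.\tag{5.4}$$
For a pair $(j,k)$, put $\omega=\bar T_j+\mathrm i\bar T_k$. This is a normalized sum of independent copies of
$$\zeta=y\chi-(b_j+\mathrm ib_k),\qquad\chi=\xi_j+\mathrm i\xi_k.$$
Note that $\mathbb E\chi=\mathbb E\chi^2=0$, $\operatorname{Re}\mathbb E\chi^3=k_3$ and $\mathbb E\chi^4=2k_4$. For $r=3,4$, let $F_r$ be the sum of $\operatorname{Re}\omega^r$ over the pairs.

Let $\tilde\omega,\tilde\zeta,\tilde\chi$ be the variables belonging to another pair, or their complex conjugates. By (5.2), all second cumulants of $(\zeta,\tilde\zeta)$ are $O(B^2)$. Removing the four relevant innovations from $y$ changes it by $O(B)$. So, for $l+l'\le8$,
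$$\mathbb E\zeta^l\tilde\zeta^{l'}=\mathbb Ey^{l+l'}\,\mathbb E\chi^l\,\mathbb E\tilde\chi^{l'}+O(B).\tag{5.5}$$
In particular, a joint cumulant with exactly one or two copies of $\zeta$, or of $\tilde\zeta$, is $O(B)$.

Expand $\mathbb E\omega^r\tilde\omega^r-\mathbb E\omega^r\,\mathbb E\tilde\omega^r$ in cumulants. Only partitions with a mixed block and no singleton contribute, and a block of size $l$ carries the factor $n^{1-l/2}$. There are three cases.

- A partition with a block of size two contributes $O(B^2)$.
- The one-block partition contributes $O(n^{1-r})$.
- Any other partition has two blocks, one of which is mixed and has size at most five. It contributes $O(Bn^{2-r})=O(B^2+n^{1-r})$.

Each $\omega$ has bounded eighth moment, so
$$\operatorname{Var}F_r\le C(p+p^2n^{1-r}).\tag{5.6}$$
From (5.5) we also obtain
$$\operatorname{Re}\mathbb E\omega^3=\frac{\gamma+O(B)}{\sqrt n},\qquad\mathbb E\omega^4=\frac{2k_4\mathbb Ey^4+O(B)}n+O(B^4).$$
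Since $\mathbb Ey^4\ge1$, (5.4) gives
$$\begin{aligned}p^{-1/2}|\mathbb E_PF_3-\mathbb E_QF_3|&\ge c\Delta_3-C\sqrt{\Delta_1\Delta_2},\\ p^{-1/2}|\mathbb E_PF_4-\mathbb E_QF_4|&\ge c\Delta_1-C\sqrt{\Delta_1\Delta_2}-C\Delta_2.\end{aligned}\tag{5.7}$$

*Step 3: choice of statistic.* Recall that $\Delta_2\le1$. If $\Delta_1$ exceeds a large constant, then (5.6) and (5.7) give $\operatorname{sep}(F_4)\ge c\min(\Delta_1,\sqrt n)$.

If $\Delta_1$ is bounded, the variances in (5.6) are $O(p)$. Fix a small constant $t>0$. Use $F_2$ if $\Delta_2\ge t^2\Delta$. Otherwise use $F_4$ if $\Delta_1\ge t\Delta$, and $F_3$ in the remaining case. By (5.3) and (5.7), the chosen statistic has separation at least $c\Delta$, with $c$ depending on the bound for $\Delta_1$.

Thus some $F$ always has $a:=\operatorname{sep}(F)\ge c\min(1,\Delta)$. Chebyshev's inequality gives $d_{\rm TV}\ge1-8/a^2$. Considering subsequences along which $\Delta_1$ is bounded or diverges, we obtain $d_{\rm TV}\to1$ when $n,\Delta\to\infty$.

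*Step 4: passage to total variation.* Normalize $F$ so that $\mathbb E_QF=0$, $\mathbb E_PF=a$, and both variances are at most one. For any square integrable $u$, Cauchy–Schwarz gives
$$\Big|\int u\,d(P-Q)\Big|\le H(P,Q)\Big(2\int u^2\,d(P+Q)\Big)^{1/2}.\tag{5.8}$$
With $u=F$ this gives $H\ge c\min(1,a)$. Since $d_{\rm TV}\ge H^2/2$, the cases $a\ge1$ and $\Delta\ge1$ are settled.

Suppose that $a,\Delta<1$. By (ii) we may assume that (i) applies, so that $H\le Ca$. Polynomials of degree at most eight in independent variables, each Gaussian or of law $\mu$, satisfy $\|F\|_{L^4}\le C\|F\|_{L^2}$. This is hypercontractivity (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3), applied to the ensembles of orthonormal polynomials of degree at most eight. Hence $\int F^4\,d(P+Q)\le C$. Applying (5.8) to $F\mathbf 1_{\{|F|>t\}}$ yields
$$a\le2t\,d_{\rm TV}(P,Q)+Ca/t.$$
A large constant $t$ gives $d_{\rm TV}(P,Q)\ge ca$. $\square$

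**Proof of Theorem 2.2.** (i) If $p\le n$, then (2.2) implies $\Delta\to0$ and Theorem 2.1(i) applies. Assume $p>n$, and put
$$\ell=\log p,\qquad\eta=\ell/n+|\gamma|\sqrt{\ell/n}.$$
Then $\eta\sqrt n\to0$ and $\eta\ell\to0$. Take $J=\{j:|b_j|>n^{-1/2}\}$. Since $|J|\le n$, (4.10) gives $d_{\rm TV}(V^J,V)\to0$.

*Step 1: coupling the remaining coordinates.* The event
$$E_0=\Big\{\Big|k_3\sum_i y_i^3\Big|\le n|\gamma|+\sqrt{n\ell}\Big\}\in\mathcal F_0$$
has probability tending to one. Let $j\notin J$ and work on $E_0\cap E_j$. By (4.9), $|\lambda_j|\le C\eta/\sqrt\ell$. For any fixed $C_1$, the relative error in (4.1) is thus $O(\eta(1+|x|)^2)$ on $|x|\le C_1\sqrt\ell$.

Choose $C_1$ so large that the tails beyond this interval have mass $O(e^{-9\ell})$. Since $\eta\ge e^{-\ell}$, integration over the nearer tail gives
$$|\Phi_j(x)-\Phi(x)|\le C\eta(1+|x|)\phi(x),\qquad|x|\le4\sqrt\ell.$$
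Because $\eta\ell\to0$, shifts of size $O(\eta(1+|x|))$ change $\phi(x)$ by a factor $1+o(1)$ in this range. Consequently
$$|S_j-G_j|\le C\eta(1+|G_j|)\qquad\text{when }|G_j|\le3\sqrt\ell.$$

For every $j$, define
$$D_j=(N_j-N_j^J)\,\mathbf 1_{E_0\cap E_j}\,\mathbf 1_{\{|G_j|\le3\sqrt\ell\}}.$$
Then $|D_j|\le C\eta(1+|G_j|)$, and $N=N^J+D$ with probability tending to one. Without the last indicator, $D_j$ has conditional mean zero and bounded conditional variance. By Cauchy–Schwarz,
$$|\mathbb E[D_j\mid\mathcal F_{j-1}]|\le C\,\mathbb P(|G_j|>3\sqrt\ell)^{1/2}\le C/(np).$$

*Step 2: the error in an arbitrary seminorm.* Put $\bar D_j=D_j-\mathbb E[D_j\mid\mathcal F_{j-1}]$, and let $\varsigma$ be an independent random sign. For a convex Lipschitz function $\psi$ on $\mathbb R$, the quantity $\mathbb E\psi(\varsigma u)$ is nondecreasing in $|u|$. Symmetrization and Jensen's inequality therefore give
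$$\mathbb E[\psi(\bar D_j)\mid\mathcal F_{j-1}]\le\mathbb E[\psi(2\varsigma\bar D_j)\mid\mathcal F_{j-1}]\le\mathbb E\psi\big(C\eta\varsigma(1+|G_j|)\big)\le\mathbb E\psi(C'\eta G_j).$$
Replace $\bar D_p,\bar D_{p-1},\dots,\bar D_1$, in this order, by independent normal variables. This shows that $\mathbb E\|\bar D\|_*\le C\eta\,\mathbb E\|G\|_*$ for every seminorm $\|\cdot\|_*$.

Each coordinate vector has seminorm at most $C\mathbb E\|G\|_*$, so the conditional means contribute at most $Cn^{-1}\mathbb E\|G\|_*$. Also $\mathbb E\|\tilde Z\|_*\le C\mathbb E\|G\|_*$, and $D=0$ unless $W\le Cn$. Put $\mathcal R=\sqrt WD-\delta\tilde Z$. By (4.8),
$$\mathbb P(T=V^J+A\mathcal R)\to1,\qquad\mathbb E\|\mathcal R\|_*\le C\eta\sqrt n\,\mathbb E\|G\|_*.\tag{5.9}$$

*Step 3: convex sets.* Fix $\epsilon\in(0,1)$ and let $Q(K)\ge\epsilon$. Proposition 3.1, (5.9) and Markov's inequality give, uniformly in $K$,
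$$|P(K)-Q(K)|\le C_\epsilon(h\sqrt n+\eta/h)+o(1).$$
With $h=\eta^{1/2}n^{-1/4}$ the right side tends to zero.

If $K$ is nonempty and $Q(K)<\epsilon$, then some Euclidean neighbourhood of $K$ has $Q$-measure exactly $\epsilon$, because $Q$ has a density. This neighbourhood is convex, so $P(K)\le\epsilon+o(1)$. Letting $\epsilon\downarrow0$ proves (i).

(ii) Unit balls of seminorms are increasing unions of unit balls of norms, so they may be used in $d_{\rm norm}$. We pass to subsequences freely.

Suppose first that $|b_j|\to a>0$ for some $j=j_n$. By (5.2), $(|T_j|-n|b_j|)/\sqrt n$ has centred normal limits under $P$ and $Q$ whose variances differ by $k_4a^2$. So $d_{\rm norm}\to0$ forces $\|b\|_\infty\to0$, and hence $\gamma\to0$ and $\mathbb Ey^4\to3$.

If $\log p\ge a\sqrt n$ with $a>0$, then $p\ge n^3$ eventually. It therefore remains to exclude the case
$$p\ge n^{2+\epsilon},\qquad \frac{\log p}{\sqrt n}+|\gamma|\sqrt{\log p}\ge a>0.$$
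Let $m=\lfloor\sqrt p\rfloor$. Choose $c_\epsilon>0$ so that, for large $n$, $e^{4M^2x^2}\le m/n$ whenever $0<x\le c_\epsilon\sqrt{\log p}$. In this range we can choose $x=x_n$ with
$$x|\gamma|\to u,\qquad x^2/\sqrt n\to v,\qquad 0<u+v<\infty.$$
In particular, $x\to\infty$. Replacing $x$ by $x/2$ if necessary, we may assume $\theta:=u/3+k_4v/4\ne0$.

Let $I$ consist of the $m$ indices with smallest $|b_j|$, and define the even convex function
$$\Gamma(T)=\max_\pm\ \log\Big(\frac1m\sum_{j\in I}e^{\pm xT_j/\sqrt n}\Big).$$
The mutual information between $Y$ and the columns in $I$ is at most
$$\frac n{2\sigma^2}\sum_{j\in I}b_j^2\le\frac{Cnm}p\to0.$$
At a cost $o(1)$ in total variation, we may thus treat these columns as independent of $Y$.

Let $\psi$ be the cumulant generating function of $\mu$. It satisfies $0\le\psi(t)\le M^2t^2/2$ and
$$\psi(t)=t^2/2+k_3t^3/6+k_4t^4/24+O(|t|^5).$$
Given $Y$, the averages in $\Gamma$ have means $\exp\sum_i\psi(\pm xy_i/\sqrt n)$. When $W\le2n$, their relative variances are at most $e^{4M^2x^2}/m\le1/n$. Therefore
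$$\frac{2\sqrt n}{x^2}\Gamma(T)-\sqrt n=\frac{W-n}{\sqrt n}+\frac x{3n}\Big|k_3\sum_iy_i^3\Big|+\frac{k_4x^2}{12n^{3/2}}\sum_iy_i^4+O_{\mathbb P}\Big(\frac{x^3}n+\frac1{x^2}\Big).$$
The limit law under $P$ is $\mathcal N(\theta,2)$. The same calculation under $Q$ gives $\mathcal N(0,2)$. Since $\{\Gamma\le x^2/2\}$ is the unit ball of a seminorm, $d_{\rm norm}$ does not tend to zero. $\square$

## 6. Decaying coefficients: an example

Take the KMS design (1.1) with fixed $\rho$. The matrix $L^{-1}$ is bidiagonal, so $\|\beta\|_\infty\le C_\rho\|b\|_\infty$. By Theorem 2.2(ii), when $k_4\ne0$ the approximation over norms fails for every fixed nonzero square summable coefficient sequence. This includes the example $\beta_j=1/j$ of Jokubaitis and Leipus (2022).

Slower decay gives a range of critical dimensions.

**Corollary 6.1.** *Assume (1.1) with bounded innovations and $k_4\ne0$. Fix $\sigma\in(0,1)$ and $\alpha\ge0$, and let $\beta_j$ be proportional to $j^{-\alpha}$, with $\beta'\Sigma\beta=1-\sigma^2$. Let $n,p\to\infty$.*

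(i) *$d_{\rm conv}(P,Q)\to0$ if and only if $\alpha\le1/2$ and $\log p=o(\sqrt n)$.*

(ii) *If $\mu$ is not thin and $k_3=0$, then $d_{\rm TV}(P,Q)\to0$ if and only if $\alpha\le1/2$ and $p=o(n^2)$.*

(iii) *If $\mu$ is not thin and $k_3\ne0$, then $d_{\rm TV}(P,Q)\to0$ if and only if $\alpha\le1/2$ and*
$$p=\begin{cases}o(n^2),&0\le\alpha\le5/12,\\ o\big(n^{1/(6\alpha-2)}\big),&5/12<\alpha<1/2,\\ o(n\log^3n),&\alpha=1/2.\end{cases}$$

*Proof.* Constants may now depend on $\rho,\alpha,\sigma$, and we may take $\beta_j>0$. Apart from a factor $\sqrt{1-\rho^2}$ when $j\ge2$, we have $b_j=\sum_{k\ge j}\rho^{k-j}\beta_k$. This sum lies between $(1-|\rho|)\beta_j$ and $\beta_j/(1-|\rho|)$. Hence
$$b_j\asymp j^{-\alpha}\Big(\sum_{k\le p}k^{-2\alpha}\Big)^{-1/2},$$
and $\|b\|_\infty$ and $\|b\|_4$ tend to zero exactly when $\alpha\le1/2$.

If $k_3=0$, then $\gamma=0$. Otherwise $p\gamma^2$ is $O(\log^2p)$ for $\alpha\le1/3$, has order $p^{6\alpha-2}$ for $1/3<\alpha<1/2$, and has order $p/\log^3p$ for $\alpha=1/2$. In each case $\gamma^2\log p\to0$. Theorems 2.1 and 2.2 now give all three assertions. $\square$

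## Appendix A. Technical proofs

### A.1. Proof of Lemma 4.1

For any law $\nu$,
$$1-|\hat\nu(u)|^2=\iint\big(1-\cos u(x-x')\big)\,d\nu(x)\,d\nu(x').\tag{A.1}$$
Thus $\nu\ge c\mu$ implies $1-|\hat\nu|^2\ge c^2g$. Letting $t\to0$ in the hypothesis gives $s^2\ge cn$. Boundedness gives $s^2\le Cn$ and $|\lambda|\le Cn^{-1/2}$. The tail bound follows from Hoeffding's lemma.

Since $\max|u_i|\le Cn^{1/4}$, the function $\Psi(z)=\log\mathbb Ee^{zS}-z^2/2$ is analytic for $|z|\le cn^{1/4}$. Its fourth derivative there is $O(s^{-4}\sum u_i^4)=O(1/n)$. Hence
$$|\Psi(z)|\le C\big(|\lambda||z|^3+|z|^4/n\big).$$
Suppose that $e(x)\le c$, with $c$ small. Fourier inversion after tilting by $e^{xS}$ gives
$$\frac{f(x)}{\phi(x)}=\frac1{\sqrt{2\pi}}\int e^{-x^2/2-\mathrm itx}\,\mathbb Ee^{(x+\mathrm it)S}\,dt.$$
For $|t|\le n^{1/6}$ the integrand is $e^{-t^2/2+\Psi(x+\mathrm it)}$, and $\Psi(x+\mathrm it)$ is bounded. This range contributes $1+O(e(x))$.

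For larger $|t|$, the modulus of the integrand is $e^{\Psi(x)}\le C$ times the modulus of the characteristic function of the tilted law. The numbers $xu_i/s$ are bounded, so the tilted laws of $\zeta_i$, $i\in I$, still dominate $c\mu$. By (A.1), the characteristic function has modulus at most $e^{-c\min(t^2,n)}$ for $|t|\le sn^7$. For all $t$, its modulus is at most $e^{-\delta^2t^2/(2s^2)}$. The remaining integral is therefore $O(1/n)$, which proves (4.1).

For (4.2), write the relative entropy as $\int(f\log(f/\phi)-f+\phi)$. On $|x|\le\log n$, the integrand is at most $(f-\phi)^2/\phi$, and (4.1) gives the required bound. Elsewhere use $f\le s/\delta$, so that $\log(f/\phi)\le C\log n+x^2/2$. By the tail bound this part is $O(n^{-2})$. $\square$

### A.2. Proof of Lemma 4.3

(i) Put $r_i^*=\max_j|r_{ij}|\ge|y_i|$. These variables are independent. By Doob's inequality, each of their moments is bounded uniformly in $p$ and $b$. Markov's inequality with fourth moments shows that, except with probability $Cn^{-2}$,
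$$W\ge n/2,\qquad\sum_i(1+2r_i^*)^4\le C_0n.$$
It remains to bound $\sum_i\mathbf 1_{\{r_i^*\le R\}}g(ty_i)$ from below.

For large $R$, the last display implies $\sum_iy_i^2\mathbf 1_{\{r_i^*\le R\}}\ge n/4$. Since $g(u)\ge cu^2$ for $|u|\le1/M$, this handles $|t|\le1/(MR)$.

By (A.1) and the Gaussian component of $y_i$, we have $\mathbb Eg(ty_i)\ge c\min(1,t^2)$. For $|t|\ge1/(MR)$, each summand therefore has mean at least $cR^{-2}-CR^{-4}$, which is positive for large $R$. The summands lie in $[0,1]$ and are uniformly Lipschitz in $t$. Hoeffding's inequality on a grid of $O(n^7)$ points completes the proof.

(ii) Let $q=f_1$ be the density of $y_i$. By (4.4), the function $\vartheta(y)=q'(y)/q(y)+y$ satisfies
$$|\vartheta(y)|\le C\|b\|_3^3(1+y^2).$$
Integration by parts gives $\mathbb E[y_i\vartheta(y_i)]=0$.

Let $\pi$ be the density of $\|Y\|_2$, and let $\pi_0(r)\propto r^{n-1}e^{-r^2/2}$ be the density of $\sqrt{W_0}$. Differentiation in polar coordinates gives
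$$\Big(\log\frac\pi{\pi_0}\Big)'(r)=\frac1r\,\mathbb E\Big[\sum_iy_i\vartheta(y_i)\,\Big|\,\|Y\|_2=r\Big].$$
Since $-(\log\pi_0)''\ge1$, the Bakry–Émery logarithmic Sobolev inequality gives $\mathrm{KL}(\pi\|\pi_0)\le\frac12\int((\log(\pi/\pi_0))')^2\pi$. Hence
$$\mathrm{KL}(\pi\,\|\,\pi_0)\le\frac12\big(\mathbb EW^{-2}\big)^{1/2}\Big(\mathbb E\Big(\sum_iy_i\vartheta(y_i)\Big)^4\Big)^{1/2}.$$
Given $\mathbb X$, the variable $W/\sigma^2$ is noncentral $\chi_n^2$, so $\mathbb EW^{-2}\le Cn^{-2}$. The fourth moment of the centred sum is at most $Cn^2\|b\|_3^{12}$. Therefore $H^2(W,W_0)\le C\|b\|_3^6\le C\|b\|_4^4$. $\square$

## References

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014). Berry–Esseen bounds in the entropic central limit theorem. *Probab. Theory Related Fields* 159, 435–478.

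Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* 2018, 588–606.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Falconer, K. (1997). *Techniques in Fractal Geometry*. Wiley.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34, 2065–2106.

Gaunt, R. E. (2014). Variance-Gamma approximation via Stein's method. *Electron. J. Probab.* 19, no. 38.

Jokubaitis, S. and Leipus, R. (2022). Asymptotic normality in linear regression with approximately sparse structure. arXiv:2203.04154.

Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 403–419.

Mattila, P. (2015). *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press.

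Milman, V. D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* 152, 314–335.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 600–633.
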